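# The Computational Complexity of Recognizing the Dependency Graphs of Consistent CP-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which directed graphs occur as dependency graphs of consistent CP-nets. Variables are binary, preference tables are complete, and every arc must stand for an actual dependency. Every acyclic graph occurs, and so do some cyclic graphs but not others. Our main result is that telling them apart is NEXP-complete, even though the input is just a graph. When each vertex has at most $d$ parents, the problem is PSPACE-complete for every fixed $d\ge 3$, NP-hard for $d=2$, and polynomial for $d=1$. We also show that some graphs carry consistent CP-nets only with superpolynomially many conjunctive rules, and that every loopless graph occurs once tables may be incomplete or variables may take three values. The reductions rest on a construction that enforces constraints on preference tables through the shape of the graph alone.

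## 1. Introduction

Preferences over outcomes with many attributes are usually too large to list. A CP-net (Boutilier, Brafman, Domshlak, Hoos, & Poole, 2004) describes them in two layers. A *dependency graph* says which attributes influence the preference over which others. *Tables* then give the preferred value of each attribute for all values of its parents. The net is *consistent* if no sequence of improvements, each to a single attribute, returns to its starting point.

An acyclic graph guarantees consistency. Goldsmith, Lang, Truszczyński, and Wilson (2008) argued that cyclic graphs are needed as well, with the example of a diner whose choices of dish and wine depend on each other. They proved that testing a given CP-net for consistency is PSPACE-complete. Earlier, Domshlak and Brafman (2002) had found a class of cyclic nets that are never consistent.

Thus the graph alone can sometimes be blamed for inconsistency. Two binary attributes can consistently depend on each other, but three cannot depend on one another in a directed triangle, whatever the tables say. Since the graph is normally elicited before the tables, one would like to recognize this situation. We ask: *given a directed graph, is it the dependency graph of some consistent CP-net?* If it is, we call it *realizable*. We require binary variables and complete tables, and each table must really depend on all the parents.

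In Section 3 we show how a graph can impose constraints on the tables of every consistent net that it carries. In Section 4 we use this to prove that realizability is NEXP-complete. Since NP ≠ NEXP, realizable graphs have no characterization by certificates that can be checked in polynomial time. In Section 5 we prove that the problem is PSPACE-complete for every fixed bound $d\ge3$ on the number of parents, NP-hard for $d=2$, and polynomial for $d=1$.

Section 6 treats variants. For the problems of dominance and consistency, Goldsmith et al. found that incomplete tables and larger domains leave the complexity unchanged. Either relaxation makes our problem trivial.

We know of no earlier study of the complexity of realizability. The closest results concern Boolean networks. Bridoux, Durbec, Perrot, and Richard (2022) found NEXP-complete questions about the fixed points of networks with a given signed graph. Bridoux, Gadouleau, Kutner, and Richard (2026) removed the signs: it is NEXP-complete to decide whether a graph carries a network with a unique fixed point, or with prescribed short cycles under simultaneous updates. For bounded in-degree their problems are $\Sigma_2^p$-complete, and they show that every first-order property of those dynamics stays in the polynomial hierarchy. Their constructions use loops, which CP-nets do not have. Moreover, consistency concerns sequences of single flips of any length, and our bounded problem is complete for PSPACE.

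A related question arises for cyclic causal models. Tselentis and Baumeler (2023) showed that, in the graph of a logically consistent process, every directed cycle contains two vertices with a common parent. Wang, Chen, and Wang (2026) proved this sufficient when alphabets are unrestricted. Our Lemma 1 is the CP-net counterpart of their cycle-breaking rule. The mutual feedback between our sensors in Section 3 also appears in their bound on alphabet size by the dichromatic number. We show in Section 6 that their question becomes NEXP-complete for deterministic processes over binary alphabets.

## 2. CP-Nets and Their Dependency Graphs

Let $V$ be a finite set of variables with values in $\{0,1\}$. An *outcome* is an assignment to $V$. All graphs are directed and loopless.

**Definition 1 (CP-net)** *A* CP-net *gives each $v\in V$ a Boolean function $f_v$ of the other variables, its* table. *Changing $v$ in an outcome $\alpha$ from $1-f_v(\alpha)$ to $f_v(\alpha)$ is an* improving flip. *A* dominance cycle *is a non-empty sequence of improving flips that ends where it starts. The net is* consistent *if it has no dominance cycle.*

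These are the propositional CP-nets of Goldsmith et al. (2008), with $p^+(v)=f_v$ and $p^-(v)=\neg f_v$. We say that $v$ *copies* a literal $\ell$ if $f_v=\ell$.

**Definition 2 (Realizability)** *The arc $uv$ is* active *in $\alpha$ if changing $u$ in $\alpha$ changes the value of $f_v$. The* dependency graph *consists of the arcs that are active in some outcome. A graph is* realizable *if it is the dependency graph of a consistent CP-net.*

REALIZABILITY: *given a graph, decide whether it is realizable.*

$d$-REALIZABILITY: *the same problem for graphs of in-degree at most $d$.*

A variable that occurs in a formula for $f_v$ without affecting it is therefore not a parent of $v$. This agrees with the reduced nets of Apt, Rossi, and Venable (2008). Without this convention, constant tables would realize every graph.

**Proposition 1** REALIZABILITY *is in* NEXP. *For fixed $d$, $d$-*REALIZABILITY *is in* PSPACE.

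*Proof:* Guess the truth tables, check their dependencies, and check that the graph of improving flips is acyclic. This takes exponential time. For fixed $d$ the tables have polynomial size. We can then enumerate them and search for a dominance cycle in polynomial space. □

Two operations preserve consistency. *Renaming* a variable exchanges its two values throughout the net. *Freezing* some variables fixes their values and leaves a CP-net on the others.

A variable *varies* on a set $\Omega$ of outcomes if it takes both values there. A variable that changes along a dominance cycle changes in both directions. Hence the set $\Omega$ of outcomes on the cycle satisfies:

> (∗) If a variable varies on $\Omega$, then its table takes both values on $\Omega$.

A *ring* is a directed cycle of length at least three whose vertices induce no other arcs. Whether one of its arcs is active depends only on variables outside the ring. A net is *ring-free* if no outcome activates all the arcs of a ring of its dependency graph.

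**Lemma 1** *Every consistent CP-net is ring-free.*

*Proof:* Suppose an outcome activates the ring $v_1,\dots,v_k$, and freeze the other variables. After renaming, $v_i$ copies $v_{i-1}$ for $i>1$, and $v_1$ copies $\neg v_k$ or $v_k$.

In the first case, start with all variables at 0 and flip $v_1,\dots,v_k$ in order, twice. In the second case, start with only $v_i$ at 1, raise $v_{i+1}$, and lower $v_i$ (indices modulo $k$). The last flip is improving because $k\ge3$. Doing this $k$ times gives a dominance cycle. □

Call a vertex of a ring *independent* if none of its parents outside the ring has a second child on the ring. The ring arc entering such a vertex can be activated without disturbing the other ring arcs. So, to activate a ring, it is enough to activate the arcs entering the vertices that are not independent.

**Example 1** *The directed triangle on $x,y,z$ is not realizable, by Lemma 1. Add a source $s$ with children $x$ and $y$, and put $f_x=z\wedge s$, $f_y=x\wedge\neg s$ and $f_z=y$. On a dominance cycle $s$ would not vary, so one of $x,y$ would not vary, and then nothing would. The larger graph is therefore realizable.*

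## 3. Specifications

In this section we introduce a language of constraints on tables and translate it into graphs. A constraint forbids certain arcs to be active together.

### 3.1 Tests and Solutions

**Definition 3 (Specification)** *A* specification *$\Sigma$ consists of:*

1. *disjoint sets of* inputs *and* outputs, *together called the* core *variables;*
2. *for each output $y$, a set $P(y)$ of other core variables, its parents;*
3. *a list of* tests *$(x_1y_1,\dots,x_ky_k;\varphi)$ with $k\ge1$. The $x_i$ are distinct inputs and the $y_i$ are distinct outputs. Among these $2k$ variables, $x_i$ is the unique parent of $y_i$. The formula $\varphi$ is a conjunction of literals on distinct core variables other than these $2k$. The* context *of the test consists of the variables of $\varphi$ and of the sets $P(y_i)\setminus\{x_i\}$;*
4. *for some inputs, called* linked, *another core variable, the* leader. *If there are linked inputs, then every test has $k=1$, and the leader of its input $x_1$, if any, is neither $y_1$ nor in the context.*

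*The specification is* plain *if no input is linked and all the sets $P(y)$ and formulas $\varphi$ contain only inputs.*

**Definition 4** *A* solution *gives each output $y$ a table depending on exactly $P(y)$, so that for no test does an assignment satisfy $\varphi$ and activate all of $x_1y_1,\dots,x_ky_k$.*

*A* core net *is a CP-net on the core variables in which the output tables form a solution, each linked input copies its leader or the negation of its leader, and the other inputs have constant tables.*

*A solution is* calm *if the following holds for every test. Along any closed sequence of core assignments whose steps are improving flips of outputs or arbitrary changes of $x_1,\dots,x_k$, the context stays constant.*

If $\Sigma$ is plain, every solution is calm. Every core net is then acyclic, and hence consistent. Links and calmness matter only in Section 5.

### 3.2 Mapping Specifications to Graphs

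We build a graph $G(\Sigma)$ in which the arcs of each test lie on a ring. To *collect* vertices $q_1,\dots,q_m$ into $v$ means to add a path of new vertices $o_1,\dots,o_m$, the arcs $q_jo_j$, and the arc $o_mv$. This path is the *funnel* of $v$. Nothing is added if $m=0$.

- **Core.** Each output $y$ has the parents $P(y)$. Each linked input $x$ has as parents its leader and a new source $m_x$.

- **Lines.** For each test and each $i$ there is a *line* from $y_{i-1}$ to $x_i$, where $y_0=y_k$. It is a list of new vertices, in this order: a first *buffer*; if $i=1$, a *sensor* for each literal of $\varphi$; some *switches*; a last buffer. The parent of the first buffer is $y_{i-1}$. Each switch, and the last buffer, has the preceding vertex of the line as a parent. Into each input $x$ we collect the last buffers of all lines to $x$.

- **Switches.** Each switch has one more parent, which is a source. For every two lines of different tests we add a new source, with one switch on each of the two lines. In addition, a line to $x$ has a switch with parent $m_{x'}$ for each linked input $x'\ne x$.

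- **Sensors.** For every literal on a core variable we add one spare sensor, which lies on no line. Every sensor for $\ell$ has the variable of $\ell$ as a parent. Into it we collect all sensors for $\neg\ell$, together with the preceding vertex of its line if it has one.

The construction takes polynomial time. Linked inputs have at most three parents, and all other vertices except outputs have at most two.

The sensors make the ring of a test conditional on $\varphi$. The switches keep different tests from interfering.

**Lemma 2** *Let $C$ be a ring-free CP-net with dependency graph $G(\Sigma)$. After some core variables are renamed, the output tables of $C$ form a solution. If $C$ is consistent, then $\Sigma$ has a consistent core net.*

*Proof:* For a sensor $g$ on the variable $v$, let $A(g)$ be the set of values of $v$ that activate the arc entering $g$ from its funnel. This set is non-empty.

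Let $g$ be a sensor for $v$ and $g'$ a sensor for $\neg v$. There is a cycle from $g$ through the funnel of $g'$ to $g'$, and back through the funnel of $g$. The two funnels collect disjoint sets of non-core vertices, of which only $g$ and $g'$ lie on the cycle. So the cycle is a ring and its funnel vertices are independent. Since $C$ is ring-free, $A(g)\cap A(g')=\emptyset$.

This holds for all such pairs, and both kinds of sensor exist. Renaming $v$ if necessary, we may therefore assume that the funnel arc of each sensor is active exactly when its literal is true.

Now take a test, and follow its arcs, its lines and the connecting funnels around a cycle. Apart from their predecessors on the cycle, its vertices have the following parents.

- The other parents of the $y_i$ and of the sensors are context variables.
- The other parent of a switch is a source with no second child on the cycle.
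- If $x_1$ is linked, its other parents are $m_{x_1}$ and its leader. By the construction and Definition 3(4), neither lies on the cycle or has a second child there.
- The other parents of funnel vertices are funnel vertices off the cycle, last buffers of other tests, and sensors for negations of literals of $\varphi$. Each lies off the cycle and has only one child on it.

Thus the cycle is a ring, and all its vertices except possibly the sensors and the $y_i$ are independent. An assignment that satisfied $\varphi$ and activated every $x_iy_i$ would let us activate the whole ring. Hence the output tables form a solution.

Finally, freeze the non-core variables so that the arc from each leader to its linked input is active. This is possible because distinct inputs have no common non-core parent. The result is a core net, and it is consistent if $C$ is. □

**Lemma 3** *If $\Sigma$ has a consistent core net whose solution is calm, then $G(\Sigma)$ is realizable.*

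*Proof:* Keep the output tables, and define the others as follows.

- Sources have constant tables, and buffers copy their parents.
- A funnel vertex takes the disjunction of its parents.
- A sensor for $\ell$ takes the conjunction of $\ell$ and the end of its funnel.
- A switch takes the conjunction of the preceding vertex and a literal of its source. The two switches made for a pair of lines use opposite literals. A switch on $m_x$ uses $\neg m_x$.
- An unlinked input copies the end of its funnel, or has table 0 if it has no funnel. A linked input $x$ does the same when $m_x=0$, and uses its table from the core net when $m_x=1$.

Each table depends on all its parents. Suppose that $\Omega$ is the set of outcomes on a dominance cycle. By (∗), sources do not vary, and a funnel vertex varies only if some collected vertex does. Moreover:

(a) A switch varies only if its source literal is true and the preceding vertex varies.

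(b) A sensor whose literal $\ell$ is constant on $\Omega$ varies only if $\ell$ is true and the preceding vertex of its line exists and varies. Indeed, when $\ell$ is true, the sensors for $\neg\ell$ have constant tables on $\Omega$.

Call an input $x$ *detached* if it is unlinked or $m_x=0$ on $\Omega$. Suppose that a detached input varies. Then so does the last buffer of some line to it. Let $\tau=(x_1y_1,\dots,x_ky_k;\varphi)$ be the test of this line. By (a), all source literals on the line are true. Hence all inputs are detached, and each line of every other test has a switch with a false literal. So the only inputs that can vary are the $x_i$, and $x_i$ varies only if the last buffer of the line of $\tau$ to $x_i$ does. By calmness, the context of $\tau$ is constant on $\Omega$.

If $x_i$ varies, we can follow its line backwards using (a) and (b). We find that $y_{i-1}$ varies and, when $i=1$, that $\varphi$ is true. As the context is constant, $x_{i-1}$ varies and the arc $x_{i-1}y_{i-1}$ is active. Going once around the test, we see that $\varphi$ holds and all its arcs are active. This is impossible for a solution.

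So no detached input varies, and core variables change only by improving flips of the core net. That net is consistent, so no core variable varies. Then (a) and (b) show that no line vertex, spare sensor or funnel vertex varies. Nothing varies on $\Omega$, a contradiction. □

When $\Sigma$ is plain, contexts consist of inputs and outputs have only inputs as parents. The proof then uses no property of $\Omega$ other than (∗). We return to this in Section 6.

**Proposition 2** *For a plain specification $\Sigma$, the graph $G(\Sigma)$ is realizable if and only if $\Sigma$ has a solution.*

*Proof:* Combine Lemmas 1, 2 and 3. □

## 4. Realizability of Arbitrary Graphs

A *dependency quantified Boolean formula* (DQBF) has a set $Z$ of universal variables, existential variables $e$ with sets $D_e\subseteq Z$, and a propositional matrix. It is *true* if there are functions $E_e$ of $D_e$ that make the matrix a tautology when they are substituted for the variables $e$. Deciding truth is NEXP-complete (Peterson, Reif, & Azhar, 2001).

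We may take the matrix to be in CNF, by naming its subformulas with existential variables that depend on all of $Z$. We may also assume that no clause mentions a variable twice and that every clause contains an existential literal.

### 4.1 Mapping Formulas to Specifications

The inputs are the variables of $Z$ and four new variables $a_e,b_e,c_e,d_e$ for each $e$. For each $e$ there is an output $y_e$ with parents $D_e\cup\{a_e,b_e,c_e,d_e\}$. We drop the subscript when $e$ is fixed. The intended table of $y$ is the conjunction of the variables of $D$ when $d=1$. When $d=0$ it is:

| $(a,b)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| table of $y$ | $0$ | $c$ | $E$ | $1$ |

Tests with a single arc impose the following conditions.

1. The arc $cy$ is inactive unless $d=0$ and $(a,b)=(0,1)$.
2. For $z\in D$, the arc $zy$ is inactive when $d=0$ and $a=b$.
3. The arc $by$ is inactive when $d=a=c=0$. The arc $ay$ is inactive when $d=0$ and $b=c=1$.

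There is also one test for each clause. Its formula $\varphi$ contains the negations of the universal literals of the clause. A literal $\neg e$ contributes the arc $a_ey_e$ and the conjuncts $\neg d_e\wedge\neg b_e$. A literal $e$ contributes the arc $b_ey_e$ and the conjuncts $\neg d_e\wedge a_e$. This specification is plain and has polynomial size.

**Lemma 4** *The specification has a solution if and only if the DQBF is true. In every solution, the tables of the $y_e$ at $(a_e,b_e,d_e)=(1,0,0)$ are, up to negating each of them, functions $E_e$ that witness its truth.*

*Proof:* Take a table for $y$ that depends on all its parents and satisfies conditions 1–3, and put $d=0$. By conditions 1 and 2, it has a constant value $\gamma_0$ at $(a,b)=(0,0)$ and a constant value $\gamma_1$ at $(1,1)$. By condition 3, its value at $(0,1)$ is $\gamma_c$. The table depends on $c$, and by condition 1 it can do so only there. Hence $\gamma_0\ne\gamma_1$.

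At $(1,0)$ the table does not depend on $c$. Write it as $E\oplus\gamma_0$, where $E$ is a function of $D$. Then $ay$ is active at $b=0$ exactly when $E=1$, and $by$ is active at $a=1$ exactly when $E=0$. So the test of a clause is violated precisely when some assignment to $Z$ falsifies that clause under the functions $E_e$. This proves the claims about solutions.

Conversely, let the functions $E_e$ witness truth. The intended tables depend on all their parents and satisfy conditions 1–3. By the same calculation, they pass the clause tests. □

**Theorem 1** REALIZABILITY *is* NEXP-*complete.*

*Proof:* Membership is Proposition 1. Hardness follows from Lemma 4 and Proposition 2. □

### 4.2 The Size of Realizations

A net is in *conjunctive form* if it is written as a list of rules, each giving the preferred value of a variable under a conjunction of literals.

**Corollary 1** *For each $n$ there is a realizable graph with $n^{O(1)}$ vertices on which every consistent CP-net in conjunctive form has at least $2^n$ rules. If tables may be arbitrary formulas, there is still no polynomial bound on the size of smallest realizations, unless* NEXP = PSPACE.

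*Proof:* Take the DQBF stating $e_1=z_1$ and $e_i=e_{i-1}\oplus z_i$ for $1<i\le n$, with every $D_e=Z=\{z_1,\dots,z_n\}$. By Lemmas 2 and 4, in any realization of its graph we can fix the variables outside $Z$ so that the table of $y_{e_n}$ is parity or its negation. A conjunctive rule covers at most one of the resulting $2^n$ cases.

A polynomial bound on formula size would put REALIZABILITY in PSPACE, by the enumeration used in Proposition 1. □

## 5. Realizability with a Bounded Number of Parents

With few parents, tables are too small to hold a long computation. We place the computation in the dominance cycles instead. One difficulty is that tests cannot distinguish a table from its negation, so the cycles must survive every choice of signs.

Let $U$ be a set of variables and $U'$ a primed copy of it. A *transition formula* $T$ is a conjunction of clauses $\ell_1\vee\ell_2\vee\ell'$, where $\ell_1,\ell_2,\ell$ are literals over $U$ and possibly $\ell_1=\ell_2$. It *loops* if there is an infinite sequence of assignments to $U$ in which every two consecutive assignments satisfy $T$. Such a sequence can be chosen periodic.

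Deciding whether $T$ loops is PSPACE-hard. To see this, start from CP-net consistency, which is PSPACE-complete for tables given by formulas (Goldsmith et al., 2008, Theorem 4). Let $U$ hold two outcomes $\alpha,\beta$ and auxiliary variables. Write a 3-CNF over $U$ saying that $\beta$ results from $\alpha$ by an improving flip, and add the clauses for $\alpha'=\beta$. Replace each unprimed clause $\ell_1\vee\ell_2\vee\ell_3$ by $\ell_1\vee\ell_2\vee v'$ and $\ell_3\vee\neg v'$, where $v$ is a new variable. The result loops exactly when the net is inconsistent.

### 5.1 Mapping Transition Formulas to Signals

We first express looping by conditions on how often certain small formulas change value. We borrow two standard devices from circuit design, the Johnson counter and the encoding of a bit on two rails. There are three kinds of Boolean *signals*:

- *clock bits* $t_0,\dots,t_8$;
- *strobes* $w_i$, for $i\in\mathbb Z_{18}$;
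- *rails* $r_{i,\ell}$, for even $i\in\mathbb Z_{18}$ and literals $\ell$ over $U$.

For $0\le i\le8$, the clock is in *position* $i$ if it reads $1^i0^{9-i}$, and in position $9+i$ if it reads $0^i1^{9-i}$. Two positions differ in one bit exactly when they are consecutive modulo 18. For $0\le i\le 8$, put $s_i=t_i$ and $s_{9+i}=\neg t_i$. For every $i\in\mathbb Z_{18}$, the literal $s_i$ then holds in positions $i+1,\dots,i+9$, and $\omega_i=s_{i-1}\wedge\neg s_i$ holds only in position $i$.

Each signal except $t_0$ has a literal as its *driver*. The driver of $t_j$ is $t_{j-1}$. The driver of $w_i$ and of $r_{i,\ell}$ is $s_i$. The following formulas, for all applicable indices, are the *demands*.

1. For $1\le j\le7$, the six conjunctions describing the values of $(t_0,t_j,t_{j+1})$ other than $010$ and $101$.
2. $\omega_i\wedge z$ and $\omega_{i+1}\wedge\neg z$, for each strobe or rail $z$ with index $i$.
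3. $\omega_{i-1}\wedge\neg w_i$ and $\omega_{i+9}\wedge r_{i,\ell}$.
4. $w_{i+3}\wedge(r_{i,u}\vee r_{i,\neg u})$ and $w_{i+8}\wedge(\neg r_{i,u}\vee\neg r_{i,\neg u})$, for $u\in U$.
5. $\neg r_{i+2,\neg\ell}\wedge(r_{i,\ell_1}\vee r_{i,\ell_2})$, for each clause $\ell_1\vee\ell_2\vee\ell'$ of $T$.

Each demand involves at most three signals.

Consider a periodic, two-way infinite sequence of assignments to the signals, in which consecutive assignments differ in exactly one signal. We call its terms *moments*. Write $N(\psi)$ for the number of changes of $\psi$ per period. A *phase* of a signal is the interval between two consecutive changes of it. A *window* is a maximal interval in which the clock is constant. The sequence is a *run* if:

- (R1) every phase of a signal other than $t_0$ contains a moment at which the signal differs from its driver;
- (R2) $N(\psi)\ge N(t_0)$ for every demand $\psi$.

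**Lemma 5** *If there is a run, then $T$ loops.*

*Proof:* Put $N=N(t_0)$. The moments supplied by (R1) in consecutive phases give opposite values to the driver. So no signal changes more often than its driver. Hence $N(z)\le N$ for every signal $z$, and $N>0$.

*The clock.* The triple $(t_0,t_j,t_{j+1})$ changes at most $3N$ times per period. By demands 1, it enters each of six patterns at least $N/2$ times. So it never reads $010$ or $101$, and every clock bit changes exactly $N$ times. The bits equal to $t_0$ therefore always form a prefix. Thus the clock is always in one of the 18 positions, and it moves by steps forward or backward.

We claim that no forward step is directly followed by a backward step. If the two steps changed $t_j$ with $j\ge1$, then $t_j$ would equal $t_{j-1}$ throughout the phase between them, contrary to (R1). So suppose they change $t_0$. By symmetry, we may assume that they visit positions $0,1,0$. Since $N(t_1)=N(t_0)$, the moments supplied by (R1) for $t_1$ meet every phase of $t_0$. Hence the clock reads $011\cdots1$ during each of the two neighbouring phases of $t_0$. Between these readings lies a whole phase with $t_2=0$, which by (R1) contains the reading $110\cdots0$. But the only reading with $t_0=1$ in this interval is $10\cdots0$. This proves the claim.

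By periodicity, all steps have the same direction. The reverse of a run is a run, so we may assume that they go forward. Number the windows so that window $k$ has position $k$ modulo 18. The clock makes $N/2$ rounds per period, and (R2) gives the following principle.

> Suppose a demand can hold only within certain intervals, one per round, and that within each of them the moments at which it holds are consecutive. Then it holds somewhere in each of these intervals.

*Strobes and rails.* Let $z$ have index $i$, and let $k\equiv i \pmod{18}$. Its driver is 0 in window $k$ and 1 in window $k+1$. By (R1), no phase with $z=0$ lies inside window $k$, and no phase with $z=1$ lies inside window $k+1$. So the principle applies to demands 2: $z=1$ at some moment of window $k$, and $z=0$ at some moment of window $k+1$.

Since $N(z)\le N$, the signal falls exactly once between these two moments, and rises exactly once in the rest of the round. Each of its phases contains one of these moments, so no phase lies inside a window of any other position. The principle now applies to demands 3. We obtain, with indices of signals read modulo 18:

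- in each round, $w_k$ has one phase with value 1, lying within windows $k-1,\dots,k+1$;
- in each round, $r_{k,\ell}$ has one phase with value 0, meeting window $k+1$ and lying within windows $k,\dots,k+9$. The rail does not fall in windows $k+2,\dots,k+17$.

*The assignments.* Let $k$ be even. The first conjunct of each demand 4 or 5 with $i\equiv k$ holds in a single interval per round, lying within windows $k+2,\dots,k+11$. The rails of index $k$ can only rise there. So the principle applies to these demands too.

By demands 4, one of $r_{k,u},r_{k,\neg u}$ is 1 at some moment of windows $k+2,\dots,k+4$, and one is 0 at some moment of windows $k+7,\dots,k+9$. Hence the former is the only one of the two that is 1 at the end of window $k+6$. Let $\alpha_k$ make its literal true, for each $u\in U$.

Take a clause $\ell_1\vee\ell_2\vee\ell'$, and suppose $\ell$ is false in $\alpha_{k+2}$. Then $r_{k+2,\neg\ell}$ has risen by the end of window $k+6$, so its phase with value 0 lies within windows $k+2,\dots,k+6$. Demand 5 holds somewhere in this phase. Thus $r_{k,\ell_1}$ or $r_{k,\ell_2}$ is 1 at the end of window $k+6$, and $\ell_1$ or $\ell_2$ is true in $\alpha_k$. So $(\alpha_k,\alpha_{k+2})$ satisfies $T$ for every even $k$. □

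**Lemma 6** *If $T$ loops, there is a periodic sequence of moments in which the clock moves forward and:*

*(i) the driver of each signal other than $t_0$ changes during every phase of that signal;*

*(ii) each demand is false throughout the windows of some fixed position, and is true at some moment between any two of these windows.*

*Proof:* Let $(\alpha_k)$, for even $k$, be a periodic sequence satisfying $T$. In window $k$, lower $w_{k-1}$ and raise $w_k$. For even $k$, lower all rails of index $k$ in window $k$. Raise those whose literals are true in $\alpha_k$ in window $k+2$, and the others in window $k+9$.

The driver $s_k$ changes at the ends of windows $k$ and $k+9$. This gives (i) for strobes and rails, and (i) is clear for the clock.

Demands 1–4 satisfy (ii) directly from the schedule. A demand 5 with $i\equiv k$ is false throughout window $k+12$. If $\ell_1$ or $\ell_2$ is true in $\alpha_k$, it holds in window $k+3$. Otherwise $\ell$ is true in $\alpha_{k+2}$. Then $r_{k+2,\neg\ell}$ stays at 0 until window $k+11$, and the demand holds in window $k+10$. □

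### 5.2 Mapping Signals to Specifications

Let $\psi_1,\dots,\psi_M$ be the demands. We build a CP-net $C_T$ in which $t_0$ cannot change more often than any demand. A *wire* from $v$ consists of two new variables. The first copies $v$, and the second, called the *head*, copies the first. The net has the following tables.

- Each signal $z\ne t_0$ copies a new variable $\hat z$, which copies the driver of $z$.
- For each $j$, a *detector* $d_j$ has the table $\psi_j$.
- For each $j$, a *join* consists of three variables $a_j,b_j,c_j$ with
$$f_{a_j}=a_j^\circ\wedge c_j,\qquad f_{b_j}=b_j^\circ\wedge\neg c_j,\qquad f_{c_j}=a_j\vee(\neg b_j\wedge c_j^\circ).$$
Here $a_j^\circ$, $b_j^\circ$ and $c_j^\circ$ are the heads of separate wires from $b_{j-1}$, $a_j$ and $d_j$ respectively, and $b_0$ means $d_1$.
- The signal $t_0$ copies the head of a wire from $b_M$.

The specification $\Sigma_T$ has the detectors and the join variables as outputs, with their parents in $C_T$. Every other variable is an input, linked to the variable whose literal it copies. There is a test $(xy;\varphi)$ whenever $x$ is an input parent of an output $y$, and $\varphi$ describes values of the other parents of $y$ that make $xy$ inactive in $C_T$.

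The leader of a tested input is never an output or a parent of an output, so Definition 3(4) holds. Every output has at most three parents, and $C_T$ is a core net of $\Sigma_T$.

**Lemma 7** *For this construction:*

*(i) the output tables of $C_T$ form a calm solution;*

*(ii) if $C_T$ is inconsistent, then $T$ loops;*

*(iii) if $T$ loops, then every core net of $\Sigma_T$ is inconsistent.*

*Proof:* (i) Fix a join and drop its subscript. Consider a closed sequence in which outputs make only improving flips, while inputs change arbitrarily. We claim that each flip of $v\in\{a,b,c\}$ makes $v$ equal to $v^\circ$, so that
$$N(v)\le N(v^\circ).\tag{1}$$

No improving flip makes $a\wedge\neg c$ true, so this formula is constant along the sequence. If it is true, only $b$ can change, and its table equals $b^\circ$.

Suppose it is false. Then $c$ rises only when $a=b=0$, and $b$ rises only when $c=0$. So no flip makes $b\wedge c$ true, and this formula is constant too. If it is true, only $a$ can change, and its table equals $a^\circ$.

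If both formulas are false throughout, then $a$ changes only when $c=1$, $b$ only when $c=0$, and $c$ only when $a=b=0$. We call these the *free settings* of the three variables. In its free setting the table of $v$ equals $v^\circ$. This proves the claim.

The context of a test on a detector consists of inputs. The context of a test on a join variable consists of other variables of that join. Their heads do not change in the sequences of Definition 4, so by (1) they are constant.

(ii) Take a dominance cycle and repeat it periodically. A variable changes no more often than its table does. With (1), this gives $N(b_j)\le N(a_j)\le N(b_{j-1})$ and $N(c_j)\le N(d_j)\le N(\psi_j)$.

We also have $N(b_j)\le N(c_j)$. Indeed, if $b_j$ changes then so does $a_j$, and we are in the last case of part (i). At each rise of $b_j$ we have $c_j=0$. Between two such rises, $b_j^\circ$ falls and then rises, so the first variable of its wire rises. At that moment $a_j=1$, and hence $c_j=1$.

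It follows that $N(t_0)\le N(b_M)\le N(\psi_j)$ for every $j$, which is (R2). During each phase of a signal $z\ne t_0$, the variable $\hat z$ flips to the value opposite to that of $z$. The driver has this value at that moment, which gives (R1).

Finally, if no signal changed, the inequalities above would show that no variable changes. So restricting the cycle to the signals and deleting repetitions gives a run. By Lemma 5, $T$ loops.

(iii) Take any core net. Each demand is monotone after renaming, so its satisfying assignments form a connected subset of the cube, as do its falsifying assignments. The tests make the table of $d_j$ constant on each of these two sets. As that table is not constant, it is $\psi_j$ or $\neg\psi_j$. The tests also allow the arc $v^\circ v$ of a join variable to be active only in the free setting. So in that setting the table of $v$ is $v^\circ$ or $\neg v^\circ$. Linked inputs copy their leaders with unknown signs.

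We extend the sequence of Lemma 6 to a dominance cycle. For $z\ne t_0$, Lemma 6(i) says that the driver takes both values in every phase of $z$. Whatever the signs, we can thus flip $\hat z$ once in each phase, to the value that makes the next change of $z$ improving.

It remains to supply the changes of $t_0$. A join variable is *at rest* at 0. A detector is at rest at the value it prefers when its demand is false. Rename the variables of each wire so that the first prefers 0 when the variable feeding the wire is at rest, and the head copies the first.

Start a wire with both variables at 0. We can *load* it while the feeding variable is away from rest, by raising the first variable. Once the feeding variable is back at rest, we can *unload* it: raise the head, lower the first variable, and lower the head. The head then shows $0,1,0$ in turn. This lets a variable that follows the head, with either sign and from either starting value, change twice.

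Suppose join $j$ is at rest and its two incoming wires are ready to be unloaded. We *execute* it as follows.

1. Raise $c_j$ and then $a_j$.
2. Load the wire from $a_j$.
3. Lower $a_j$ and then $c_j$.
4. Raise $b_j$, load the wire from $b_j$, and lower $b_j$.

Every flip of a join variable takes place in its free setting. The two flips of each are made improving by unloading its own wire.

Execute join $j$ once per round, at the start of the window given for $\psi_j$ by Lemma 6(ii). Ties are broken by index. Between two executions, move $d_j$ away from rest at a moment when $\psi_j$ is true, and load the wires it feeds. Return it to rest just before the next execution, when $\psi_j$ is false.

Each join has a fixed place in the round, so loading and unloading alternate on every wire. Between two executions of join $M$ the signal $t_0$ changes exactly twice, and unloading the wire from $b_M$ supplies these changes. We obtain a periodic sequence of improving flips, and hence a dominance cycle. □

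**Theorem 2** *For every fixed $d\ge3$, $d$-*REALIZABILITY *is* PSPACE-*complete.*

*Proof:* Membership is Proposition 1. The graph $G(\Sigma_T)$ can be built in polynomial time and has in-degree at most three. If $T$ does not loop, it is realizable by Lemma 7(i), Lemma 7(ii) and Lemma 3. If $T$ loops, it is not realizable, by Lemma 7(iii) and Lemmas 1 and 2. Hardness follows since PSPACE is closed under complement. □

### 5.3 One or Two Parents

**Proposition 3** *The problem* 2-REALIZABILITY *is* NP-*hard. A graph of in-degree at most one is realizable if and only if it has no directed cycle of length at least three.*

*Proof:* We reduce from satisfiability, with non-empty clauses that mention no variable twice. For each propositional variable $e$, take an output $y_e$ with two input parents $a_e,b_e$. The test of a clause has the arcs $a_ey_e$ for its variables. Its formula gives each $b_e$ the value of $e$ that falsifies the corresponding literal.

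Given a solution, assign to $e$ a value of $b_e$ that activates $a_ey_e$. This satisfies every clause. Conversely, a satisfying assignment gives a solution with table $a_e\wedge b_e$ when $e$ is true and $a_e\wedge\neg b_e$ when $e$ is false. Proposition 2 applies, and the graph has in-degree at most two.

With in-degree at most one, a cycle of length at least three is a ring that is always active. If there is no such cycle, let every variable with a parent copy it. On a dominance cycle, following parents from a varying variable would lead to two varying variables that copy each other. But the first flip of either makes them equal, and neither can flip again. □

## 6. Additional Problems Related to Realizability

Both the completeness of the tables and the binary domains are needed for our hardness results. A *generalized* CP-net (Goldsmith et al., 2008) may leave a preference unspecified. With larger domains, a table gives a linear order on the values of its variable. In both cases $u$ is a parent of $v$ if changing $u$ can alter the preference stated for $v$.

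**Proposition 4** *Every graph is the dependency graph of a consistent binary generalized CP-net, and of a consistent CP-net with three-valued variables.*

*Proof:* For the first claim, let each variable prefer 1 when all its parents are 1, and state nothing otherwise. Every improving flip raises a variable.

For the second, let 2 always be the best value. Let 1 be better than 0 exactly when all parents equal 2. The set of variables equal to 2 can only grow, so it is constant on a dominance cycle. Then every variable has a fixed order along the cycle, and cannot return to an earlier value. □

Even in the binary, complete case, most graphs are realizable.

**Proposition 5** *The proportion of graphs on $n\ge2$ labelled vertices that are not realizable is at most $n^2(15/16)^{n-2}$.*

*Proof:* Choose a graph uniformly, and give each arc an independent random sign. Let each table be the conjunction of its parents with these signs. Except with the stated probability, for every ordered pair $u\ne v$ some third variable occurs negatively in $f_u$ and positively in $f_v$. That variable must rise between a rise of $u$ and a later rise of $v$. So consecutive rises on a dominance cycle always concern the same variable. Only one variable varies, which contradicts (∗). □

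Finally, we return to causal models. A family of tables is a binary *classical deterministic process* if, for every choice of maps $\mu_v:\{0,1\}\to\{0,1\}$, the equations $v=\mu_v(f_v)$ have exactly one common solution (see Tselentis & Baumeler, 2023).

**Proposition 6** *Deciding whether a graph is the dependency graph of a binary classical deterministic process is* NEXP-*complete.*

*Proof:* For membership, guess the tables and try all choices of the maps. For hardness, we show that Proposition 2 also holds for processes.

A process is ring-free. Otherwise, take identity maps on an active ring and suitable constant maps outside it. The equations then have no solution or two. So Lemma 2 applies.

Conversely, let $\Sigma$ be plain and have a solution. By the remark after Lemma 3, in the net constructed there no set of two or more outcomes satisfies (∗). Hence on every subcube of positive dimension, some free variable has a constant table. Its equation determines its value. Starting with the whole cube and fixing such variables one at a time, we reach the unique solution. Lemma 4 completes the proof. □

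## 7. Concluding Remarks

Recognizing the dependency graphs of consistent binary CP-nets with complete tables is NEXP-complete. It is PSPACE-complete under any fixed bound of at least three on the number of parents. So, unless PSPACE = NEXP, deciding whether consistent tables exist for an arbitrary graph is harder than checking given tables.

The results can be read in two other settings. A CP-net is a Boolean network without loops, and it is consistent when its asynchronous transition graph is acyclic. It is also a game in which each player has two actions and is never indifferent between them (Apt et al., 2008). Consistency then means that the game has an ordinal potential, and the graph records whose actions affect whose best reply. Theorems 1 and 2 apply to the graphs of these networks and games.

We have not determined the exact complexity for two parents. That problem is NP-hard and lies in PSPACE, but our detectors, joins and linked inputs all use a third parent. We also do not know the complexity of realizability for planar graphs or for graphs of bounded treewidth.
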